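# Boundedness of Proximal Point Algorithms for a Finite Family of Maximal Monotone Operators without a Common Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequences obtained by applying relaxed resolvents of finitely many maximal monotone operators in arbitrary order, with resolvent parameters bounded away from 0 and relaxation parameters in $[0,\theta]$, where $1\le\theta<2$. No common zero is assumed. In a Hilbert space, under a regularity condition that is automatic in finite dimension, all these sequences are bounded if and only if each operator has a zero and no subfamily can drift to infinity along a common recession direction of its zero sets. In finite dimension, we determine the largest class of operators that contains the normal cones of hyperplanes and whose finite families generate only bounded sequences. Every finite family from this class has a compact convex invariant set. The class includes all piecewise polyhedral operators with a zero and the normal cones of nonempty sets given by finitely many convex polynomial inequalities. Again in finite dimension, arbitrary operators with zeros have such an invariant set after almost every choice of rotations.

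*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25, 52A20, 90C25.

*Key words and phrases.* Maximal monotone operator, Proximal point algorithm, Unrestricted product, Invariant convex set, Recession cone.

## 1. Introduction

Let $A_1,\dots,A_k$ be maximal monotone operators on a real Hilbert space $H$, and consider the problem

$$\text{find } x\in F:=A_1^{-1}(0)\cap\dots\cap A_k^{-1}(0). \tag{1.1}$$

In 1976, Rockafellar [13] proved that for $k=1$ the proximal point sequence, with parameters bounded away from zero, is bounded exactly when (1.1) is solvable. In 2012, Boikanyo and Moroșanu [8] gave a strongly convergent method for two operators with a common zero. In 2019, Tahernia, Moradi and Jafari [15] treated $k$ operators by an algorithm that can be written as

$$x_{n+1}=\alpha_nu+(1-\alpha_n)\Big((1-\lambda_n)x_n+\lambda_nJ^{A_{i(n)}}_{\beta_n}x_n\Big)+e_n. \tag{1.2}$$

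Here $J^A_\beta=(I+\beta A)^{-1}$, the index $i(n)$ is cyclic, and $\sum\|e_n\|<\infty$. Their aim was to remove the assumption $F\ne\emptyset$, and they showed that weak convergence of $(x_n)$ forces $F\neq\emptyset$ when $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\lambda_n\to1$ and $\beta_n\to\infty$. Their proof of boundedness, however, needs a common zero. This leaves open what becomes of Rockafellar's criterion for several operators: when is (1.2) bounded if $F$ may be empty?

For arbitrary orders, the results known to us concern linear constraints. In 1970, Block and Levin [7] proved boundedness of the perceptron algorithm for inconsistent inequalities. Projections onto hyperplanes were treated by Aharoni, Duchet and Wajnryb [1] in 1984, and projections onto affine subspaces of Euclidean space by Meshulam [11] in 1996. Recently, Bauschke and Tung extended Meshulam's theorem to polyhedra [4] and to innately regular affine subspaces of Hilbert space [5]. Reem and Censor [12] added perturbations and string averaging, and showed by examples that such results fail for general closed convex sets.

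In this paper we work with general maximal monotone operators, arbitrary orders, $\inf\beta_n>0$ and $\sup\lambda_n<2$. There are three main results.

- For regular families of operators with zeros, and hence for all such families in finite dimension, the only obstruction to boundedness is a monotone drift of a subfamily along a common recession direction (Theorem 3.2).
- In finite dimension there is a largest class of operators to which the relaxed form of Meshulam's theorem extends, and we describe it by a solvability condition on a single operator (Theorem 3.7). It contains the piecewise polyhedral operators and the subdifferentials of convex polynomial programs, provided they have zeros (Theorem 3.8).
- In finite dimension, unboundedness is exceptional even for arbitrary operators with zeros (Theorem 3.9).

The last two results give a compact *convex* invariant set. They therefore apply to every method built from these relaxed resolvents and convex combinations.

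Separating the constraints according to a direction at infinity and lowering the dimension is an idea from the proof of the perceptron theorem [7]. Induction over subfamilies is used in [5, 11]. The new ingredient is Lemma 3.1, which assembles invariant sets of subfamilies into one Lyapunov function.

## 2. Preliminaries

We write $P_C$, $N_C$, $\iota_C$ and $d(\cdot,C)$ for the metric projection, normal cone, indicator function and distance function of a set $C$, and $\hat x=x/\|x\|$. Fix $b>0$ and $\theta\in[1,2)$. A *step* of a maximal monotone operator $A$ is a map

$$T=(1-\lambda)I+\lambda J^A_\beta,\qquad 0\le\lambda\le\theta,\quad \beta\ge b .$$

Steps are nonexpansive. With $y=J_\beta^Ax$, expansion of the square gives

$$\|x-z\|^2-\|Tx-z\|^2=\lambda(2-\lambda)\|x-y\|^2+2\lambda\langle x-y,y-z\rangle \tag{2.1}$$

for all $z\in H$. In particular, if $0\in Ap$, then

$$\|Tx-p\|^2\le\|x-p\|^2-\tfrac{2-\theta}{\theta}\|Tx-x\|^2. \tag{2.2}$$

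We identify subfamilies with subsets $S$ of $N=\{1,\dots,k\}$. A step of $S$ is a step of some $A_i$ with $i\in S$. A set is *$S$-invariant* if every step of $S$ maps it into itself. We call $S$ *stable* if it has a nonempty bounded invariant set, and *convexly stable* if it has a nonempty bounded convex invariant set. Let $O_S$ be the smallest $S$-invariant set containing $0$, and let $O_S^c$ be the smallest convex one.

Define the closed convex cones

$$Q(A)=\{q:\langle v,q\rangle\le0\text{ for all } v \text{ in the range of }A\},\qquad Q_i=Q(A_i),\qquad Q_S=\bigcap_{i\in S}Q_i,$$

with $Q_\emptyset=H$. The following lemmas will be used.

**Lemma 2.1** (Minty, see [3]). *Let $\beta>0$. A monotone operator $A$ is maximal monotone if and only if $I+\beta A$ is onto. Every continuous monotone map defined on the whole space is maximal monotone.*

**Lemma 2.2** (see [9]). *If a nonexpansive map of $H$ into itself has a bounded orbit, then it has a fixed point in the closed convex hull of that orbit.*

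**Lemma 2.3.**

(i) *If $D\neq\emptyset$ is $S$-invariant, then $d(Tx,D)\le d(x,D)$ for every step $T$ of $S$. Consequently, $S$ is stable if and only if $O_S$ is bounded, and convexly stable if and only if $O_S^c$ is bounded.*

(ii) *$S$ is stable if and only if every sequence $x_{n+1}=T_nx_n$ formed with steps of $S$ is bounded. In that case each $A_i$, $i\in S$, has a zero.*

(iii) *If $q\in Q(A)$, then $\langle Tx,q\rangle\ge\langle x,q\rangle$ for every step $T$ of $A$.*

(iv) *If $q\in Q(A)$ and $\langle x-J^A_\beta x,q\rangle=0$, then $J^A_\beta(x+q)=J^A_\beta x+q$. If $A$ has a zero, then $Q(A)$ is the recession cone of $A^{-1}(0)$.*

*Proof.* (i) The inequality follows from nonexpansiveness. It shows that the sets $\{d(\cdot,D)\le r\}$ are invariant. They are convex when $D$ is, and they contain $0$ for large $r$.

(ii) Stability implies boundedness by (i). If $O_S$ is unbounded, then finite products of steps can move any point arbitrarily far, by nonexpansiveness. Concatenating such products gives an unbounded sequence. The last assertion is Lemma 2.2 for $J_b^{A_i}$.

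(iii) The vector $x-Tx$ is a nonnegative multiple of a value of $A$.

(iv) Let $v\in Ay$ with $\langle v,q\rangle=0$. For all $v'\in Ay'$,
$$\langle v-v',y+q-y'\rangle=\langle v-v',y-y'\rangle-\langle v',q\rangle\ge0 .$$
By maximality $v\in A(y+q)$. This proves the first assertion and, with $v=0$, that $A^{-1}(0)+Q(A)\subset A^{-1}(0)$. Conversely, suppose $0\in A(p+tq)$ for all $t\ge0$. Then $\langle v',y'-p-tq\rangle\ge0$ for all $t\geq 0$, so $\langle v',q\rangle\le0$. □

We call the family *regular* if the following two conditions hold.

**(R1)** Whenever $v_n\in A_iy_n$, $\|y_n\|\to\infty$, $\sup\|v_n\|<\infty$ and $\sup\langle v_n,y_n\rangle<\infty$, we have $d(\hat y_n,Q_i)\to0$.

**(R2)** Whenever $S\subset N$ and unit vectors $\xi_n$ satisfy $d(\xi_n,Q_i)\to0$ for all $i\in S$, we have $d(\xi_n,Q_S)\to0$.

Condition (R2) is Bauschke's innate bounded regularity [2], imposed only on the cones $Q_i$. Subfamilies of a regular family are regular.

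**Lemma 2.4.** *If $\dim H<\infty$, then every family is regular.*

*Proof.* Condition (R2) follows from compactness of the unit sphere. In (R1), for each $a\in A_ip$ the numbers $\langle a,y_n-p\rangle\le\langle v_n,y_n-p\rangle$ are bounded above. Hence all cluster points of $(\hat y_n)$ lie in $Q_i$. □

**Lemma 2.5.** *Let $A_i$ have a zero and satisfy (R1). For all $\delta,M>0$ there is $\rho>0$ such that $\|Tx-z\|\le\|x-z\|$ whenever $T$ is a step of $A_i$, $\|x\|\ge\rho$, $d(\hat x,Q_i)\ge\delta$ and $\|z\|\le M$.*

*Proof.* Otherwise the inequality fails for some $T_n,x_n,z_n$ with $\|x_n\|\to\infty$, $d(\hat x_n,Q_i)\ge\delta$ and $\|z_n\|\le M$. Let $\beta_n$ be the resolvent parameter of $T_n$, and write $x_n=y_n+\beta_nv_n$ with $v_n\in A_iy_n$. If $p$ is a zero of $A_i$, then (2.1) and monotonicity give

$$(2-\theta)\|x_n-y_n\|^2<2\langle x_n-y_n,z_n-y_n\rangle\le2\langle x_n-y_n,z_n-p\rangle .$$

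Thus $(x_n-y_n)$ is bounded and $\langle v_n,y_n-z_n\rangle<0$. Since $\beta_n\ge b$, the sequence $(v_n)$ is bounded, so $\langle v_n,y_n\rangle$ is bounded above. By (R1), $d(\hat y_n,Q_i)\to0$. Hence $d(\hat x_n,Q_i)\to0$, a contradiction. □

**Lemma 2.6.** *Let $S$ be stable and let $E\subset Q_S$ be nonempty, bounded and convex. For $t\ge1$ there is an $S$-invariant set whose Hausdorff distance from $tE$ is $O(\sqrt t)$. If $S$ is convexly stable, this set can be chosen convex.*

*Proof.* Let $c=\sup_{x\in O_S}\|x\|$, let $q\in tE$, and let $x$ be the image of $q$ under a finite product of steps of $S$. Then $\|x\|\le\|q\|+c$, and $\langle x,q\rangle\ge\|q\|^2$ by Lemma 2.3(iii). Therefore
$$\|x-q\|^2\le\|x\|^2-\|q\|^2\le2c\|q\|+c^2 .$$
The set of all such $x$ has the required properties.

Now let $S$ be convexly stable. By weak compactness and Zorn's lemma there is a minimal nonempty bounded closed convex $S$-invariant set $D$. For $q\in Q_S$ and $x\in D$, the set $\{z\in D:\langle z,q\rangle\ge\langle x,q\rangle\}$ is invariant, so it equals $D$. Thus $\langle\cdot,q\rangle$ is constant on $D$. Lemma 2.3(iv) gives $T(x+q)=Tx+q$ for all $x\in D$, $q\in Q_S$ and steps $T$ of $S$. Hence $D+tE$ is invariant. □

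The next lemma uses the standard recession argument for convex polynomials, as in [6].

**Lemma 2.7.** *Let $\dim H<\infty$, let $g_1,\dots,g_m$ be convex polynomials on $H$, and let $r>0$. There is $R$ such that every solvable system $g_j(x)\le c_j$ $(1\le j\le m)$ with all $|c_j|\le r$ has a solution of norm at most $R$.*

*Proof.* We use induction on $\dim H$. If $\{x:g_j(x)\le r\text{ for all }j\}$ is bounded, there is nothing to prove. Otherwise it contains a ray with a unit direction $q$. On the line through this ray, $g_j$ is a convex polynomial bounded above on a half-line, so it is affine with slope $s_j\le0$. A finite convex function that is constant on a line is constant on every parallel line. Applying this to $g_j-s_j\langle\cdot,q\rangle$ gives $g_j(x+tq)=g_j(x)+ts_j$ for all $x$ and $t$.

The inequalities with $s_j=0$ thus form a solvable system on $q^\perp$. By induction it has a solution $x'$ bounded in terms of $r$. Then $x'+tq$ solves the whole system for some $t$ bounded in terms of $r$. □

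Section 3 first characterizes stability in Hilbert space. It then identifies, in finite dimension, the operators for which stability is automatic.

## 3. Main Results

Everything rests on the following lemma, which has a plain version and a convex version.

**Lemma 3.1.** *Let the family be regular and let each $A_i$ have a zero. Suppose that every proper subfamily is stable and put $O=O_N$, or suppose that every proper subfamily is convexly stable and put $O=O_N^c$. If $P_{Q_N}$ is bounded on $O$, then $O$ is bounded.*

*Proof.* We attach a Lyapunov function to each proper subfamily and take a local maximum of these functions. They are arranged so that, wherever one of them attains the maximum, Lemma 2.5 applies to all operators outside its subfamily.

**Step 1: functions on the unit sphere.** Let $B_S=\{q\in Q_S:\|q\|\le1\}$. For a unit vector $\xi$ put
$$\eta_S(\xi)=1-\sup_{q\in B_S}\langle q,\xi\rangle=1-\|P_{Q_S}\xi\| .$$
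We abbreviate $\eta_{\{i\}}$ to $\eta_i$ and $S\cup\{i\}$ to $S+i$. The function $\eta_S$ is 1-Lipschitz and increases with $S$, and $\eta_\emptyset=0$. Since $d(\xi,Q_S)^2=1-\|P_{Q_S}\xi\|^2$,

$$\eta_S(\xi)\le d(\xi,Q_S)^2\le2\eta_S(\xi). \tag{3.1}$$

Put $\varepsilon_k=1/2$. By (R2) and (3.1), we can choose $\varepsilon_{k-1},\dots,\varepsilon_0>0$ successively so that $\varepsilon_j\le\varepsilon_{j+1}/(16k)$ and, for all $S$, $i$ and $\xi$,

$$\eta_S(\xi)\le2\varepsilon_j\ \text{ and }\ \eta_i(\xi)\le2\varepsilon_j\quad\Longrightarrow\quad\eta_{S+i}(\xi)\le\varepsilon_{j+1}/2. \tag{3.2}$$

Let $S\ne N$, $j=|S|$ and $\varepsilon=\varepsilon_{j+1}$. Define
$$E_S=\frac{2k}{\varepsilon}\operatorname{conv}\Big((1-\varepsilon)B_S\cup\bigcup_{i\notin S}B_{S+i}\Big)\subset Q_S,\qquad c_S=j-\frac{2k(1-\varepsilon)}{\varepsilon},$$
and let $\psi_S(\xi)=c_S+\sup_{q\in E_S}\langle q,\xi\rangle$. Explicitly,

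$$\psi_S(\xi)=j+\frac{2k}{\varepsilon}\max\Big\{-(1-\varepsilon)\eta_S(\xi),\ \max_{i\notin S}\big(\varepsilon-\eta_{S+i}(\xi)\big)\Big\}. \tag{3.3}$$

Call a proper subset $S$ *admissible at $\xi$* if $\eta_S(\xi)<2\varepsilon_{|S|}$. The empty set is always admissible. By (3.3), $\psi_S(\xi)\ge|S|-1/4$ whenever $S$ is admissible at $\xi$.

**Step 2: the Lyapunov function.** By Lemma 2.6, for a sufficiently large fixed $t$ there are $S$-invariant sets $K_S$, $S\ne N$, within Hausdorff distance $t/8$ of $tE_S$. In the convex version we choose them convex. Let $M$ bound the norms of their points, and put
$$V_S(x)=d(x,K_S)-tc_S .$$
For $\|z\|\le M$ we have $0\le\|x-z\|-\|x\|+\langle z,\hat x\rangle\le M^2/(2\|x\|)$. Also, $P_{Q_N}$ is bounded on $O$. Hence there is $\rho_0>0$ such that every $x$ in $\Omega=\{x\in O:\|x\|>\rho_0\}$ satisfies

$$\eta_N(\hat x)\ge\varepsilon_k,\qquad \big|V_S(x)-\|x\|+t\psi_S(\hat x)\big|\le t/4\quad(S\ne N). \tag{3.4}$$

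For $x\in\Omega$ let
$$V(x)=\max\{V_S(x):S\text{ is admissible at }\hat x\},$$
and call an admissible $S$ *active at $x$* if it attains this maximum. By (3.4), there is a constant $C$ with $|V(x)-\|x\||\le C$ on $\Omega$.

**Step 3: location of the active sets.** Let $S$ be active at $x\in\Omega$, and put $j=|S|$ and $\xi=\hat x$. We claim that

$$\eta_S(\xi)<\varepsilon_j,\qquad \eta_i(\xi)>2\varepsilon_j\quad(i\notin S). \tag{3.5}$$

Starting from $S_0=\emptyset$, add one index at a time to build a chain $S_0\subset\dots\subset S_m$ with $\eta_{S_l}(\xi)<\varepsilon_l$, until it cannot be extended. By (3.4), $m\le k-1$. The set $S_m$ is admissible, and $\psi_{S_m}(\xi)\le m$ by (3.3). Since $V_S(x)\ge V_{S_m}(x)$, (3.4) gives

$$\psi_S(\xi)\le m+\tfrac12<k. \tag{3.6}$$

If $\eta_i(\xi)\le2\varepsilon_j$ for some $i\notin S$, then (3.2) and (3.3) give $\psi_S(\xi)\ge j+k$, contrary to (3.6). This proves the second part of (3.5).

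Next, $j-1/4\le\psi_S(\xi)\le m+1/2$, so $j\le m$. Every $i\in S_j$ satisfies $\eta_i(\xi)\le\eta_{S_j}(\xi)<\varepsilon_j$, and therefore belongs to $S$ by what was just proved. Thus $S=S_j$, which proves the first part.

Since the functions $\eta_S$ are 1-Lipschitz, (3.5) and (3.1) yield the following statement.

$(*)$ *If $x,x'\in\Omega$, $\|\hat x-\hat x'\|\le\varepsilon_0$, and $S$ is active at $x'$, then $S$ is admissible at $\hat x$ and $d(\hat x,Q_i)\ge\varepsilon_0$ for all $i\notin S$.*

**Step 4: monotonicity.** Let $p_i$ be a zero of $A_i$. Choose $\rho\ge\rho_0$ so that Lemma 2.5 holds for all $i$, with $\delta=\varepsilon_0$ and the above $M$. By (2.2), after increasing $\rho$ we may also assume that every step $T$ satisfies

$$\|x\|>\rho\ \text{ and }\ \|Tx-x\|\ge\tfrac12\varepsilon_0\|x\|\quad\Longrightarrow\quad\|Tx\|\le\|x\|-2C. \tag{3.7}$$

Put $R=\rho+1+2\max_i\|p_i\|+C$. Define $\overline V$ on $O$ by $\overline V(x)=R$ if $\|x\|\le\rho$, and $\overline V(x)=\max\{R,V(x)\}$ otherwise. Note that $\overline V(x)=R$ whenever $\|x\|\le R-C$.

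Let $x\in O$, let $T$ be a step of $A_i$, and put $x'=Tx\in O$. We show that $\overline V(x')\le\overline V(x)$. If $\|x\|\le\rho$ or $\|x'\|\le\rho$, then $\|x'\|\le R-C$ and the claim is clear. Assume that both norms exceed $\rho$.

*Case (I):* $\|x'-x\|\ge\varepsilon_0\|x\|/2$. By (3.7), $V(x')\le\|x'\|+C\le\|x\|-C\le V(x)$.

*Case (II):* $\|x'-x\|<\varepsilon_0\|x\|/2$. Then $\|\hat x-\hat x'\|\le\varepsilon_0$. Let $S$ be active at $x'$. If $i\in S$, then $d(x',K_S)\le d(x,K_S)$ by Lemma 2.3(i). If $i\notin S$, the same inequality follows from $(*)$ and Lemma 2.5. Since $S$ is admissible at $\hat x$,
$$V(x')=V_S(x')\le V_S(x)\le V(x).$$

Thus $K=\{x\in O:\overline V(x)\le R\}$ is a bounded $N$-invariant set containing $0$. In the plain version, minimality of $O$ gives $O=K$.

**Step 5: convexity.** In the convex version it remains to show that $K$ is convex. Let $x\in O$ with $\|x\|>\rho$. Choose an open ball $B$ about $x$ whose points have norm greater than $\rho$ and whose directions differ pairwise by at most $\varepsilon_0$. By $(*)$, a set that is active at some point of $B\cap O$ is admissible throughout $B\cap O$. So on $B\cap O$ the function $V$ is the maximum of a fixed finite collection of the continuous convex functions $V_S$.

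Near each point with $\|x\|\le\rho$, the function $\overline V$ is constant. Hence $\overline V$ is continuous and locally convex on every segment in the convex set $O$, and so it is convex. Therefore $K$ is convex, and again $O=K$. □

We say that the family *drifts* if there are $S\subset N$, $q\in Q_S$ and steps $T_1,T_2,\dots$ of $S$ such that
$$\langle T_n\cdots T_1x,q\rangle\to+\infty\quad\text{for every }x\in H.$$
By Lemma 2.3(iii), this scalar sequence is nondecreasing.

**Theorem 3.2.** *Let $A_1,\dots,A_k$ be a regular family of maximal monotone operators on $H$, each having a zero. Then:*

(a) *the family is stable if and only if it does not drift;*

(b) *the family is convexly stable if and only if $\langle\cdot,q\rangle$ is bounded above on $O_S^c$ for all $S\subset N$ and $q\in Q_S$.*

*Proof.* Necessity follows from Lemma 2.3 in both parts.

Suppose that the family is not stable, respectively not convexly stable. Let $S$ be a minimal subfamily with this defect, and put $O=O_S$, respectively $O=O_S^c$. Lemma 3.1, applied to $S$, shows that $P_{Q_S}$ is unbounded on $O$. Choose $x_n\in O$ and unit vectors $q_n\in Q_S$ with $\langle x_n,q_n\rangle\ge4^n$.

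By Lemma 2.3(iii), the set $O$ lies in each half-space $\{\langle\cdot,q_m\rangle\ge0\}$. Hence $q=\sum_m2^{-m}q_m\in Q_S$ satisfies $\langle x_n,q\rangle\ge2^n$. This proves (b).

In (a), nonexpansiveness now shows that from any point a finite product of steps of $S$ can make $\langle\cdot,q\rangle$ arbitrarily large. Concatenate such products. Since no step of $S$ decreases $\langle\cdot,q\rangle$, we get $\langle T_n\cdots T_10,q\rangle\to+\infty$. By nonexpansiveness, the same holds from every starting point. □

**Corollary 3.3.** *Let the family be regular and let each $A_i$ have a zero. Suppose that for each nonempty $S$, either $Q_S$ is a linear subspace or the operators in $S$ have a common zero. Then the family is convexly stable.*

*Proof.* In the first case $\langle\cdot,q\rangle=0$ on $O_S^c$ for all $q\in Q_S$, by Lemma 2.3(iii) applied to $\pm q$. In the second case $O_S^c$ lies in a ball about the common zero. Apply Theorem 3.2(b). □

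For normal cones of closed affine subspaces, (R1) is trivial and every $Q_S$ is a subspace. So Corollary 3.3 recovers the boundedness theorems of [11] and [5]. We now return to the algorithm.

**Corollary 3.4.** (a) *Let the family be regular. Consider all sequences (1.2) with arbitrary $x_0$, $u$ and $i(n)$, and with $\alpha_n\in[0,1]$, $\lambda_n\in[0,\theta]$, $\beta_n\ge b$ and $\sum\|e_n\|<\infty$. They are all bounded if and only if each $A_i$ has a zero and the family does not drift.*

(b) *If the family is convexly stable, then all points obtainable from a given bounded set by finitely many steps and convex combinations lie in one bounded set.*

*Proof.* (a) For necessity, take $\alpha_n=0$ and $e_n=0$ and use Lemma 2.3(ii).

For sufficiency, adjoin $A_0=N_{\{u\}}$, whose resolvents are constantly equal to $u$. Its domain is bounded and $Q(A_0)=\{0\}$, so the enlarged family is regular and does not drift. By Theorem 3.2 it has a nonempty bounded invariant set $D$. Apart from $e_n$, iteration (1.2) is a step of $A_{i(n)}$ followed by a step of $A_0$. Hence $d(x_{n+1},D)\le d(x_n,D)+\|e_n\|$.

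(b) Use a sufficiently large neighbourhood $\{d(\cdot,D)\le r\}$ of a bounded convex invariant set $D$. □

Part (b) covers simultaneous, string-averaging, Mann, Ishikawa and Halpern schemes, with arbitrary weights, string lengths and delays.

We next look for a condition on the individual operators that excludes drift.

**Definition 3.5.** Let $\dim H<\infty$. A maximal monotone operator $A$ is *boundedly solvable* if, for some $\beta>0$, the following holds. For every linear subspace $W$ and every $r>0$ there is $R$ such that, for each $y\in W^\perp$ with $\|y\|\le r$, the problem

$$x\in y+W,\qquad x-J^A_\beta x\perp W \tag{3.8}$$

has a solution with $\|x\|\le R$.

For $W=H$ this says that $A$ has a zero. For $A=N_C$, the solutions of (3.8) are the points of $y+W$ nearest to $C$.

Given $W$, write $\pi=P_{W^\perp}$, and let $A^W$ be the operator on $W^\perp$ with graph
$$\{(\pi p,v):v\in Ap,\ v\perp W\}.$$

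**Lemma 3.6.** *Let $A$ be boundedly solvable and let $W$ be a subspace. Then $A^W$ is maximal monotone and boundedly solvable. For every $\beta>0$, each solution of (3.8) satisfies*

$$x-J_\beta^Ax=y-J_\beta^{A^W}y. \tag{3.9}$$

*Moreover, for each $r$, problem (3.8) has solutions that are bounded uniformly for $\|y\|\le r$ and $\beta\ge b$.*

*Proof.* Let $\beta_0$ be the parameter in Definition 3.5. The operator $A^W$ is monotone because its values are orthogonal to $W$. A solution of (3.8) has the form $x=p+\beta v$ with $v\in Ap$, $v\perp W$ and $y=\pi p+\beta v$. Taking $\beta=\beta_0$ shows that $I+\beta_0A^W$ is onto, so $A^W$ is maximal monotone. The same representation gives (3.9).

For a subspace $W'\subset W^\perp$, solve (3.8) for $A$ and $W+W'$, and apply $\pi$. By (3.9), this solves the problem for $A^W$ and $W'$ with the same bound. So $A^W$ is boundedly solvable, and in particular it has a zero.

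Finally, let $\|y\|\le r$ and $\beta\ge b$, and write $y=y'+\beta v$ with $v\in A^Wy'$. By (2.2), $y'$ and $\beta v$ are uniformly bounded. Since $\beta\ge b$, so is $v$. Apply Definition 3.5 at the point $y'+\beta_0v$. By (3.9), we obtain a uniformly bounded point $p+\beta_0v$ with $v\in Ap$ and $\pi p=y'$. Then $x=p+\beta v$ is the required solution. □

**Theorem 3.7.** *Let $\dim H<\infty$.*

(a) *Every finite family of boundedly solvable operators is convexly stable.*

(b) *If a maximal monotone operator $A$ is not boundedly solvable, then $A$ and the normal cones of at most $2\dim H$ suitable hyperplanes form a family that is not stable.*

*Proof.* (a) We use induction on $\dim H$, the case $H=\{0\}$ being trivial. Suppose that the family is not convexly stable. By Lemma 2.4 and Theorem 3.2(b), there are a subfamily $S$ that is not convexly stable and a unit vector $q\in Q_S$. Put $W=\mathbb Rq$. By Lemma 3.6 and the induction hypothesis, the operators $A_i^W$, $i\in S$, have a nonempty bounded convex invariant set $D\subset q^\perp$.

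By Lemma 3.6 there is $R$ such that, for all $i\in S$, $y\in D$ and $\beta\ge b$, problem (3.8) for $A_i$ has a solution $y+sq$ with $s\le R$. Apply Lemma 2.3(iv) to this solution and the vector $(R-s)q\in Q_i$. Together with (3.9), it gives
$$J_\beta^{A_i}(y+Rq)=J_\beta^{A_i^W}y+Rq .$$
Hence $D+Rq$ is a bounded convex $S$-invariant set, a contradiction.

(b) Choose $W$ and $r$ for which the condition in Definition 3.5 fails with $\beta=b$. Let $(n_j)$ be an orthonormal basis of $W^\perp$, and take the hyperplanes $\{\langle\cdot,n_j\rangle=\pm r\}$. Suppose that the resulting family has a nonempty bounded invariant set $D$.

Let $y\in W^\perp$ with $\|y\|\le r$. From any point, a relaxed projection onto one of the two $j$-th hyperplanes, with a suitable $\lambda\in[0,1]$, changes the $j$-th coordinate to $\langle y,n_j\rangle$. It does not change the component orthogonal to $n_j$. Therefore $P_{y+W}(D)\subset D$.

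By Lemma 2.2, the map $P_{y+W}J_b^A$ has a fixed point in the closed convex hull of $D$. This point solves (3.8), and its norm is bounded independently of $y$. This contradicts the choice of $W$ and $r$. □

Normal cones of hyperplanes are boundedly solvable, by the next theorem. Consequently, **in finite dimension the boundedly solvable operators form the largest class of maximal monotone operators that contains the normal cones of hyperplanes and all of whose finite families are stable.**

An operator is *piecewise polyhedral* if its graph is a finite union of convex polyhedra. Examples are affine monotone maps, symmetric or not, their sums with normal cones of polyhedra, and subdifferentials of convex piecewise linear-quadratic functions.

**Theorem 3.8.** *Let $\dim H<\infty$. A maximal monotone operator $A$ with a zero is boundedly solvable in each of the following cases:*

(a) *$A$ is piecewise polyhedral;*

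(b) *$A=\partial\varphi$, where $\varphi=\max_lf_l+\iota_C$, $C=\{x:g_j(x)\le0\text{ for all }j\}$, and the $f_l$ and $g_j$ are finitely many convex polynomials;*

(c) *the recession cone of $A^{-1}(0)$ is a linear subspace.*

*Thus a finite family of maximal monotone operators of the forms (a) and (b) is stable if and only if each member has a zero, and it is then convexly stable.*

*Furthermore, for a nonempty closed convex set $C$, the operator $N_C$ is boundedly solvable if and only if, for every orthogonal projection $\pi$, each bounded subset of $\pi(C)$ lies in the image of a bounded subset of $C$.*

*Proof.* Fix $W$, $r$ and a zero $p_0$ of $A$. We use $\beta=1$.

(a) Put $G=I-J_1^A$. Its graph is a finite union of polyhedra, and $\langle Gx,x-p_0\rangle\ge\|Gx\|^2$. For $y\in W^\perp$, the map $Bw=P_WG(y+w)$ is continuous and monotone on $W$. With $x=y+w$,
$$\langle Bw,w\rangle\ge\|Gx\|^2+\langle Gx,p_0-y\rangle\ge-\tfrac14\|p_0-y\|^2 .$$
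By Lemma 2.1, for $\varepsilon>0$ there is $w_\varepsilon$ with $\varepsilon w_\varepsilon+Bw_\varepsilon=0$. The inequality shows that $\varepsilon\|w_\varepsilon\|^2$ is bounded, so $Bw_\varepsilon\to0$ as $\varepsilon\to0$. The range of $B$ is a finite union of polyhedra, hence closed. Thus $B$ has a zero.

It follows that $\pi$ maps $X=\{x:Gx\perp W\}$ onto $W^\perp$. The set $X$ is a finite union of polyhedra. Apply Lemma 2.7 to the inequalities defining each of them, together with the linear equations $\pi x=y$. This gives the required bound.

(b) For $y\in W^\perp$ with $\|y\|\le r$, let $\Phi(p)=\varphi(p)+\frac12\|\pi p-y\|^2$. Since $p_0$ minimizes $\varphi$, both $\varphi(p)$ and $\pi p$ are bounded in terms of $r$ on the set $\{\Phi\le\Phi(p_0)\}$. By Lemma 2.7, for each $p$ in this set there is $p'$ with
$$p'\in C,\qquad \max_lf_l(p')\le\varphi(p),\qquad \pi p'=\pi p,\qquad\|p'\|\le R,$$
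where $R$ does not depend on $p$ or $y$. By lower semicontinuity, $\Phi$ has a minimizer $p$ with $\|p\|\le R$. Its optimality condition is $v:=y-\pi p\in\partial\varphi(p)$. So $x=p+v$ solves (3.8), and $\|x\|\le2R+r$.

(c) For $A$ together with any finite set of hyperplanes, all the cones $Q_S$ are subspaces. Apply Corollary 3.3 and Theorem 3.7(b).

The assertion about families follows from Theorem 3.7(a) and Lemma 2.3(ii).

For the last assertion, sufficiency is the argument of (b) with $\varphi=\iota_C$, where the hypothesis replaces Lemma 2.7. Conversely, if $y\in\pi(C)$, then $y+W$ meets $C$. Every solution of (3.8) then lies in $C$ and is a preimage of $y$. □

Outside this class, stability depends on the relative position of the operators. It holds in almost every position.

**Theorem 3.9.** *Let $\dim H<\infty$ and let $A_1,\dots,A_k$ be maximal monotone operators, each having a zero. There is an open set of full Haar measure of $k$-tuples $(U_1,\dots,U_k)$ of orthogonal maps such that, for all $c_1,\dots,c_k\in H$, the operators*
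$$x\mapsto U_iA_i\big(U_i^{-1}(x-c_i)\big),\qquad i=1,\dots,k,$$
*form a convexly stable family.*

*Proof.* By Lemma 2.3(iv), the zero set of the $i$-th transformed operator contains a translate $p_i+U_iQ_i$ of its recession cone. Fix $S\ne\emptyset$. A *certificate* for $U=(U_i)$ consists of a unit vector $q\in\bigcap_{i\in S}U_iQ_i$ and vectors $n_i$ in the polar cones of $U_iQ_i$, $i\in S$, such that
$$\sum n_i=0,\qquad\sum\|n_i\|^2=1 .$$
Necessarily $\langle n_i,q\rangle=0$ for each $i\in S$.

Suppose that $U$ has no certificate and $\bigcap_{i\in S}U_iQ_i\ne\{0\}$. Then the convex cone $\{(q_i-x)_{i\in S}:q_i\in U_iQ_i,\ x\in H\}$ has trivial polar, so it equals $H^S$. In particular it contains $(-p_i)_{i\in S}$, which gives a common zero $x=p_i+q_i$. By Corollary 3.3, it is therefore enough to show that the tuples having a certificate form a closed null set. For two cones this is a known fact of spherical integral geometry [14]. We give a direct proof for any number of cones.

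Cover the compact set of all $(q,(n_i))$ with $\|q\|=1$ and $\sum\|n_i\|^2=1$ by finitely many closed sets of diameter at most $1/4$. Let $Z$ be the compact set of tuples having a certificate in a given member of this cover. Take $U\in Z$, with certificate $(q,(n_i))$ in that member. For a tuple $X=(X_i)$ of skew-symmetric maps put
$$|X|=\Big(\sum_{i=1}^k\|X_i\|^2\Big)^{1/2},\qquad \ell(X)=\sum_{i\in S}\langle n_i,X_iq\rangle ,$$
using operator norms. If $(e^{X_i}U_i)\in Z$, with certificate $(q',(n_i'))$ in the same member, then
$$\sum_{i\in S}\langle n_i',e^{X_i}q\rangle\le0,\qquad\sum_{i\in S}\langle n_i,e^{-X_i}q'\rangle\le0 .$$
Expanding and using $\sum n_i=\sum n_i'=0$, we obtain $|\ell(X)|\le\frac14|X|+O(|X|^2)$.

On the other hand, take $X_ix=\langle q,x\rangle n_i-\langle n_i,x\rangle q$ for $i\in S$, and $X_i=0$ otherwise. This tuple has $\ell(X)=|X|=1$. So in exponential coordinates near $U$, the set $Z$ misses the nonempty open cone $\{\ell(X)>|X|/2\}$. No point of $Z$ is a density point, and $Z$ is null by Lebesgue's density theorem. □

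Incremental proximal methods use parameters tending to zero. For convex minimization, the lower bound on $\beta$ can be removed.

**Theorem 3.10.** *Let $\dim H<\infty$. Suppose that each $A_i$ is boundedly solvable and is either a normal cone or the subdifferential of a real-valued convex function. Then one nonempty compact convex set is invariant under all maps $(1-\lambda)I+\lambda J_\beta^{A_i}$ with $0\le\lambda\le\theta$ and $\beta>0$.*

*Proof.* Allow all $\beta>0$ in the definition of a step. The arguments leading to Theorem 3.7(a) use $\beta\ge b$ only to bound $v_n$ in Lemma 2.5 and $v$ in Lemma 3.6.

For $A=N_C$ the resolvent does not depend on $\beta$, so both lemmas remain valid. Moreover, $A^W$ is contained in the normal cone of $\overline{\pi(C)}$, and equals it by maximality.

Let $A=\partial f$ with $f$ real-valued. In Lemma 2.5, the inequality $\langle v_n,y_n-z_n\rangle<0$ gives $f(y_n)<f(z_n)$, so $f(y_n)$ is bounded above. For each $a\in\partial f(p)$, the numbers $\langle a,y_n-p\rangle\le f(y_n)-f(p)$ are then bounded above. Hence $d(\hat y_n,Q(A))\to0$, as required.

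In Lemma 3.6, the function $f^W(y)=\inf_{w\in W}f(y+w)$ is convex and real-valued, because $f$ has a minimizer. We have $A^W\subset\partial f^W$, with equality by maximality. So $A^W$ is bounded on bounded sets, which bounds $v$.

In both cases $A^W$ is of the same type as $A$, and the induction in Theorem 3.7(a) goes through. □

Automatic boundedness also gives a test for (1.1) that needs neither convergence of the iterates nor $\beta_n\to\infty$.

**Corollary 3.11.** *Let $\dim H<\infty$ and let $A_1,\dots,A_k$ be boundedly solvable. In (1.2), let $i(n)$ be cyclic, and let $\alpha_n,\lambda_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\inf\lambda_n>0$, $\beta_n\ge b$ and $\sum\|e_n\|<\infty$. Then $F\ne\emptyset$ if and only if $\|x_{n+1}-x_n\|\to0$.*

*Proof.* If $F\neq\emptyset$, then $x_n\to P_Fu$ under these conditions by [15, Theorem 3.3].

Conversely, $(x_n)$ is bounded by Theorem 3.7 and Corollary 3.4. If $x_{n+1}-x_n\to0$, then (1.2) gives $x_n-J^{A_{i(n)}}_{\beta_n}x_n\to0$. A cluster point of $(x_n)$ is then the common limit of $k$ consecutive iterates along a subsequence. Since $\beta_n\ge b$ and the graphs are closed, it is a zero of every $A_i$. □

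**Example 3.12.** Three of the hypotheses above cannot be omitted.

(i) *The uniform bound in Definition 3.5.* Let
$$C=\{(s,y,t):s^4\le y\le1,\ t\ge0,\ ty\ge s^2\}.$$
Its recession cone is the positive $t$-axis, and its projection along that axis is compact. Hence all its linear images are closed, so it has no asymptotes in Klee's sense [10], and (3.8) is always solvable. But for $0<s\le1$ the point $(s,s^4)$ lifts only to heights $t\ge s^{-2}$. By Theorems 3.8 and 3.7(b), relaxed projections onto $C$ and finitely many suitable planes can be unbounded.

(ii) *The lower bound on $\beta$ for general operators.* Take $A(s,t)=(-t,s)$ on $\mathbb R^2$ and the line $L=\{t=1\}$. Both $A$ and $N_L$ are boundedly solvable. On $L$, the map $P_LJ^A_\beta$ is $s\mapsto(s+\beta)/(1+\beta^2)$, and its iterates converge to $1/\beta$. So no nonempty bounded set is invariant for all $\beta>0$.

(iii) *Regularity in Theorem 3.2.* In an infinite-dimensional space, take two disjoint closed affine subspaces at distance zero. All the $Q_S$ are subspaces, so there is no drift. A fixed point of the product of the two projections would realize the distance. By Lemma 2.2, the family is not stable.

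## 4. Conclusions

For a regular family, boundedness of the proximal point algorithm under all orders and admissible parameters is equivalent to two conditions: each operator has a zero, and there is no drift along a common recession direction. In finite dimension, bounded solvability describes the largest class containing the hyperplanes in which both conditions are automatic. For piecewise polyhedral operators and convex polynomial programs, Rockafellar's criterion therefore holds operator by operator, whether or not a common zero exists.

Our proofs give no explicit radius for the invariant set, and it would be useful to find one for convex quadratic constraints. We also leave open the description of the largest admissible class when the resolvent parameters may tend to zero. By Example 3.12(ii), it cannot contain all boundedly solvable operators.
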